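# A short proof of the oracle property of the adaptive Lasso for the Cox model with the heredity constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Shen and Thall (2014) proposed an adaptive Lasso for Cox regression that selects interactions under strong heredity. Their main theorem states that, for fixed dimension $p$ and under conditions of Andersen–Gill type, the penalized partial likelihood has a local minimizer with the oracle property. We give a short proof under the same conditions. The criterion is minimized over a small ball in the true submodel, centered at a point that is asymptotically normal by construction. One deterministic lemma then gives existence, sparsity and the limit law together. The lemma also gives their theorem for $p=o(n^{1/5})$, with its regularity conditions read as population bounds that hold uniformly in $n$ on a neighborhood of fixed radius. The published argument for that theorem uses $p=o(n^{1/10})$.

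*Keywords:* Adaptive Lasso; Oracle property; Penalized partial likelihood; Strong heredity

## 1. Introduction

In the proportional hazards model (Cox, 1972), a subject with covariates $X=(X_1,\dots,X_p)$ has hazard $h_0(t)\exp\{g(X,\theta)\}$, with $h_0$ unspecified. When $g$ contains products $X_jX_{j'}$, one usually wants a product to be selected only together with both of its factors. This is the strong heredity constraint. Choi, Li and Zhu (2010) enforced it by writing the coefficient of $X_jX_{j'}$ as $\gamma_{jj'}\beta_j\beta_{j'}$. Wang, Shen and Thall (2014), henceforth WST, carried this device to the Cox model, with adaptive weights as in Zou (2006) and Zhang and Lu (2007).

The proofs in WST follow Fan and Li (2001) and Fan and Peng (2004), and have three stages. The criterion is expanded in the full parameter space to find a consistent local minimizer. Its derivatives are expanded, using third derivatives of the likelihood, to obtain sparsity. Finally the penalized score equation is expanded to obtain normality. The first stage is delicate here, because the full information matrix is singular whenever an interaction has a zero parent.

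Two known ideas shorten such arguments. The first is to optimize on the true support and then check the remaining derivatives (Wainwright, 2009; Fan and Lv, 2011). Bradic, Fan and Jiang (2011) use it for the Cox model with a linear predictor, and Ghosh, Gupta and Ghosh (2026) combine it with a strong convexity bound in linear regression. By itself, it leaves the limit law to a further argument. The second idea is to compare the estimator with the minimizer of a quadratic approximation, as Hjort and Pollard (1993) do for convex criteria. The criterion of WST is not convex.

We combine the two ideas in one elementary lemma that replaces all three stages. There is no preliminary consistency proof, no analysis of signs and no penalized score equation. For fixed $p$, third derivatives of the likelihood are not needed either. For diverging $p$, we show that the uniform regularity conditions allow only $p+O(1)$ nonzero coefficients, so that crude entrywise bounds reach the rate $p=o(n^{1/5})$. No asymptotic theorem about the Cox model is assumed.

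## 2. The penalized partial likelihood with strong heredity

Let $(X_i,T_i,C_i)$, $i=1,\dots,n$, be independent and identically distributed, with the failure time $T_i$ independent of the censoring time $C_i$ given $X_i$. The parameter $\theta=(\beta,\gamma)$ has $q=p(p+1)/2$ coordinates $\theta_k$, its true value is $\theta_0$, and

$$g_i(\theta)=g(X_i,\theta)=\sum_j\beta_jX_{ij}+\sum_{j<j'}\gamma_{jj'}\beta_j\beta_{j'}X_{ij}X_{ij'}.$$

As in WST, subjects are followed on a finite interval $[0,\tau]$, over which all time integrals are taken. Put $N_i(t)=1\{T_i\le t\wedge C_i\}$ and

$$H_i(\theta,t)=1\{T_i\wedge C_i\ge t\}e^{g_i(\theta)},\qquad S=\frac1n\sum_iH_i,\qquad W=\log S.$$

Up to an additive constant, the criterion $Q_n$ of WST equals $nF$, where

$$F(\theta)=L(\theta)+\sum_k\lambda_k|\theta_k|,\qquad L(\theta)=\frac1n\sum_i\int\{W(\theta,t)-g_i(\theta)\}\,dN_i(t).$$

Given initial estimates $\tilde\theta=(\tilde\beta,\tilde\gamma)$ and constants $\lambda_\beta,\lambda_\gamma>0$, the weights $\lambda_k$ of $\beta_j$ and $\gamma_{jj'}$ are

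$$\frac{\lambda_\beta\log n}{n|\tilde\beta_j|}\qquad\text{and}\qquad\frac{\lambda_\gamma\log n}{n|\tilde\gamma_{jj'}|}.\tag{1}$$

Infinite weights are allowed, with $\infty\cdot0=0$.

Divide the coordinates into three sets:

- $a$ contains the $d$ nonzero coordinates of $\theta_0$;
- $b$ contains the zero main effects, and the zero interactions whose parents are both nonzero;
- $c$ contains the interactions with a zero parent, for which $\gamma_{0jj'}=0$ by convention.

Write $\theta=(x,y,z)$ accordingly, so that $\theta_0=(\theta_{a0},0,0)$. Every term of $g$ that contains a coordinate of $z$ also contains a coordinate of $y$. Hence

$$L(x,0,z)=L(x,0,0)=:L_a(x).\tag{2}$$

## 3. Oracle properties of the estimator

Let $\xi_n=\max_{k\in a}\lambda_k$ and $\zeta_n=\min_{k\in b}\lambda_k$, with $\max\emptyset=0$ and $\min\emptyset=\infty$. Let $I$ be the Fisher information at $\theta_0$ and $I_a$ its block on $a$. Conditions (C1)–(C6), which are conditions (1)–(6) of WST, are given in Appendix 1. As in WST, the local minimizer is constructed on events whose probability tends to one.

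**Theorem 1.** *Let $p$ be fixed, assume (C1)–(C3), and use the weights (1) with $\sqrt n(\tilde\theta-\theta_0)=O_p(1)$. Then $\sqrt n\,\xi_n\to0$ and $\sqrt n\,\zeta_n\to\infty$ in probability, and $Q_n$ has a local minimizer $\hat\theta$ such that*

(i) *(Sparsity)* $P(\hat\theta_b=0,\ \hat\theta_c=0)\to1$;

(ii) *(Asymptotic normality)* $\sqrt n(\hat\theta_a-\theta_{a0})\to_dN(0,I_a^{-1})$.

The statement in WST prints $\sqrt n\,\xi_n\to\infty$. This is a misprint, as their preceding text shows. The proof, in Appendix 2, applies to any nonnegative random weights with the two stated limits.

In the next theorem, $p$, $q$, $d$ and $\theta_0$ may depend on $n$.

**Theorem 2.** *Assume (C4)–(C6), with population bounds that hold uniformly in $n$ on a neighborhood of fixed radius, as specified in Appendix 1. Suppose that $p=o(n^{1/5})$, and that $\sqrt{nq}\,\xi_n\to0$ and $\sqrt{n/q}\,\zeta_n\to\infty$ in probability. Then $Q_n$ has a local minimizer $\hat\theta$ such that*

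(i) *(Sparsity)* $P(\hat\theta_b=0,\ \hat\theta_c=0)\to1$;

(ii) *(Asymptotic normality)* $\sqrt n\,\Omega_nI_a^{1/2}(\hat\theta_a-\theta_{a0})\to_dN(0,\Sigma)$ *for any nonrandom matrices $\Omega_n$ with a fixed number of rows and $\Omega_n\Omega_n^T\to\Sigma$.*

The rates are those stated by WST. Their proof bounds a squared Taylor remainder by $O_p(q^5/n^2)$ and needs this to be $o_p(1/n)$, which requires $p=o(n^{1/10})$. The proof in Appendix 3 reaches the stated rate.

## 4. Construction of the local minimizer

Both theorems rest on the following deterministic fact.

**Lemma 1.** *Let $B\subset\mathbb R^d$ be the closed Euclidean ball with center $x^*$ and radius $r$, and let $\kappa>0$. Suppose that*

(A) *all eigenvalues of $\nabla^2L_a(x)$ are at least $\kappa$ for $x\in B$;*

(B) *$|\partial_kL(x,0,0)|<\zeta_n$ for $x\in B$ and $k\in b$;*

(C) *$\eta:=2\{\|\nabla L_a(x^*)\|+\sqrt d\,\xi_n\}/\kappa<r$.*

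*Then $F$ has a local minimizer $(\hat x,0,0)$ with $\|\hat x-x^*\|\le\eta$.*

*Proof.* Let $\hat x$ minimize the strictly convex function $F(\cdot,0,0)$ on $B$, and put $\delta=\|\hat x-x^*\|$. The penalty is $\sqrt d\,\xi_n$-Lipschitz in $x$, so (A) gives

$$0\ge F(\hat x,0,0)-F(x^*,0,0)\ge\tfrac12\kappa\,\delta(\delta-\eta).$$

Thus $\delta\le\eta<r$. On a small box centered at $(\hat x,0,0)$ we therefore have $x\in B$ and, by (B) and continuity, $|\partial_kL|<\lambda_k$ for $k\in b$. On that box,

$$F(x,y,z)\ge F(x,0,z)\ge F(x,0,0)\ge F(\hat x,0,0).$$

These three inequalities follow from the mean value theorem, from (2), and from the choice of $\hat x$, respectively. ∎

We apply the lemma with

$$x^*=\theta_{a0}+I_a^{-1}\bar\varepsilon_a,\qquad r=n^{-1/2},\tag{3}$$

where $\bar\varepsilon$ is an average of $n$ i.i.d. centered vectors with covariance $I$, defined in (6). Once (A) and (B) hold with probability tending to one and $\eta=o_p(n^{-1/2})$, the estimator is sparse by construction and has the limit law of $x^*$.

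## 5. Discussion

Lemma 1 requires curvature only in the true submodel, so the singularity of $I$ plays no role. It also places no lower bound on the weights in $c$. Theorem 1 therefore needs root-$n$ consistency of $\tilde\theta$ only on $a\cup b$. This matters for the initial estimates suggested by WST, which divide an estimated interaction coefficient by $\tilde\beta_j\tilde\beta_{j'}$ and need not be consistent when a parent is zero.

Appendix 3 shows that the uniform conditions of Theorem 2 permit a growing number of true main effects but only a bounded number of true interactions. Allowing more interactions would require different conditions. Like the results of WST, both theorems concern a local minimizer and do not assert that a particular algorithm finds it.

## Appendix 1: Regularity conditions and notation

Derivatives are taken in $\theta$. An omitted parameter is $\theta_0$, and an omitted index $i$ refers to a generic subject. The norm $\|\cdot\|$ is the Euclidean or operator norm. Put $\Lambda_0(t)=\int_0^th_0$ and $s(\theta,t)=EH(\theta,t)$. Derivatives of $W$ are set to zero when the risk set is empty.

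The conditions for Theorem 1 are as follows.

**(C1)** $\Lambda_0(\tau)<\infty$.

**(C2)** For a neighborhood $\Theta$ of $\theta_0$ and $j=0,\dots,3$, $\nabla^jS$ converges in probability to a nonrandom $s^{(j)}$, uniformly on $\Theta\times[0,\tau]$.

**(C3)** On this set the $s^{(j)}$ are bounded and $s^{(0)}$ is bounded away from zero. For $j\le2$ they are continuous in $\theta$, uniformly in $t$. The matrix $I_a$ is positive definite.

The case $j=3$ will not be used. For Theorem 2, put $\phi_{ik}=\partial_kH_i/S$.

**(C4)** $\Lambda_0(\tau)<\infty$.

**(C5)** Consider the partial derivatives of $W$ of orders one to three, and the averages over $i$ of $(\phi_{ik}\phi_{il})^2$, $(\partial_l\phi_{ik})^2$ and $(\partial_{lm}\phi_{ik})^2$. They differ from nonrandom counterparts by $o_p(1)$, uniformly in the indices and on $\Theta_n\times[0,\tau]$, where $\Theta_n$ is a neighborhood of $\theta_0$.

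**(C6)** These counterparts are bounded, and continuous in $\theta$ uniformly in $t$. The eigenvalues of $I_a$ lie in a fixed interval $[C_1,C_2]\subset(0,\infty)$.

WST leave the counterparts, and the dependence on $n$, implicit. We take the counterparts to be the population versions, in which expectations replace averages and $0<s<\infty$. Each entry is bounded by $K\ge1$, the set $\Theta_n$ contains $\{\|\theta-\theta_0\|_1<\rho\}$, and $K$, $\rho$ and $\Lambda_0(\tau)$ do not depend on $n$.

We use the counting process framework of Andersen and Gill (1982). The processes $M_i(t)=N_i(t)-\int_0^tH_i\,d\Lambda_0$ are orthogonal martingales. For predictable $f_i$,

$$E\int f_i\,dN_i=E\int f_iH_i\,d\Lambda_0,\qquad E\Big(\sum_i\int f_i\,dM_i\Big)^2=\sum_iE\int f_i^2\,dN_i.\tag{4}$$

The first identity holds for nonnegative or integrable integrands. The second holds when its right side is finite, and the stochastic integrals are then centered (Fleming and Harrington, 1991, Chapter 2). The next lemma supplies the integrability we need.

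**Lemma 2.** *Suppose that $\int s(\theta,t)\,d\Lambda_0\le A$ whenever $\|\theta-\theta_0\|_1<\rho$. If $G$ is a partial derivative of $g$ at $\theta_0$ of order $m\in\{1,2,3\}$, then $E\int G^4dN$ is bounded by a constant depending only on $A$ and $\rho$.*

*Proof.* The function $g$ is affine in each coordinate, so we may assume that the $m$ coordinates are distinct. Move each of them by $\pm\omega$, where $\omega=\rho/4$. The average of $g$ over the sign patterns with product $\pm1$ is $g(\theta_0)\pm\omega^mG$. By (4) and Jensen's inequality, $E\int\exp(\pm\omega^mG)\,dN\le A$. ∎

Under (C1)–(C3), the law of large numbers for nonnegative variables gives $s^{(0)}=s$, so Lemma 2 applies. The law of large numbers then also gives $s^{(j)}(\theta_0,t)=E\nabla^jH$ for $j=1,2$ and $d\Lambda_0$-almost every $t$. Under (C4)–(C6), we define $s^{(j)}$ by these formulas.

At $\theta_0$, put $e=s^{(1)}/s$, $v=s^{(2)}/s-ee^T$ and $Z_i(t)=\nabla g_i-e(t)$. Then $E(HZ)=0$ and $sv=E\{H(\nabla^2g+ZZ^T)\}$. By (4), the information matrix is

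$$I=E\int(v-\nabla^2g)\,dN=E\int ZZ^T\,dN.\tag{5}$$

The first expression is that of WST, with the random term $\nabla^2g$ averaged over the risk set.

Finally, put $\bar Z=\nabla W-e$. Since $\sum_iH_i(\nabla g_i-\nabla W)=0$, we may replace $dN_i$ by $dM_i$ in the score. This gives

$$\nabla L(\theta_0)=-\bar\varepsilon+R,\qquad\varepsilon_i=\int Z_i\,dM_i,\qquad R=\frac1n\sum_i\int\bar Z\,dM_i,\tag{6}$$

where $\bar\varepsilon=n^{-1}\sum_i\varepsilon_i$. By (4) and (5), the $\varepsilon_i$ are i.i.d. with mean zero and covariance $I$.

## Appendix 2: Proof of Theorem 1

We have $\tilde\theta_k\to_p\theta_{0k}\ne0$ on $a$, and $\sqrt n\,\tilde\theta_k=O_p(1)$ on $b$. So (1) gives $\sqrt n\,\xi_n\to_p0$ and $\sqrt n\,\zeta_n\to_p\infty$.

Fix $\delta>0$. By (C2) and (C3), inserting the predictable factor $1\{\|\bar Z(t)\|\le\delta\}$ leaves $R$ unchanged with probability tending to one. By (4), the modified vector has mean square at most $\delta^2/n$. Hence $R=o_p(n^{-1/2})$.

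Uniformly in $t$ and in $\|\theta-\theta_0\|\le n^{-1/4}$, (C2) and (C3) give $\nabla^2W(\theta,t)=v(t)+o_p(1)$. Also, $N_i(\tau)\nabla^2g_i(\theta)$ is affine in $\theta$, with integrable coefficients by Lemma 2. By the law of large numbers and (5), uniformly in the same range,

$$\nabla^2L(\theta)=\frac1n\sum_i\int\{v-\nabla^2g_i(\theta_0)\}\,dN_i+o_p(1)=I+o_p(1).\tag{7}$$

Take $B$ as in (3). It lies within $O_p(n^{-1/2})$ of $\theta_{a0}$. Integrating (7) along segments from $\theta_0$ gives, uniformly on $B$,

$$\nabla L(x,0,0)=-\bar\varepsilon+I_{\cdot a}(x-\theta_{a0})+o_p(n^{-1/2}),\tag{8}$$

where $I_{\cdot a}$ consists of the columns of $I$ indexed by $a$.

Let $\kappa$ be half the smallest eigenvalue of $I_a$. The hypotheses of Lemma 1 now hold with probability tending to one. Indeed, (7) gives (A). The right side of (8) is $O_p(n^{-1/2})$, which gives (B). At $x^*$, its first two terms cancel on $a$, so $\eta=o_p(n^{-1/2})$, which gives (C). Thus $Q_n$ has a local minimizer $(\hat x,0,0)$ with

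$$\sqrt n(\hat x-\theta_{a0})=I_a^{-1}\sqrt n\,\bar\varepsilon_a+o_p(1).$$

This proves (i), and (ii) follows from the classical central limit theorem. ∎

## Appendix 3: Proof of Theorem 2

Below, $C$ denotes constants that depend neither on $n$ nor on the coordinates involved.

Along a coordinate line, $s$ is a finite Laplace transform, so $\partial_k\log s=E(\partial_kH)/s$. This is bounded by $K$ under (C6). Hence $|e_k|\le K$, and $s(\theta,t)\le\exp(K\rho)\,s(\theta_0,t)$ for $\|\theta-\theta_0\|_1<\rho$. Since $\int s(\theta_0,t)\,d\Lambda_0=EN(\tau)\le1$, Lemma 2 applies uniformly in $n$.

*Step 1: the true model has $p+O(1)$ terms at most.* A weighted mean minimizes weighted squared error. So for any vector $u$ and nonrandom function $\mu$, (4) and (5) give

$$u^TIu\le E\int\{u^T\nabla g-\mu(t)\}^2dN.\tag{9}$$

Take $u=(\beta_0,-\gamma_0)$, which is supported on $a$ and satisfies $u^T\nabla g=g$. Take $\mu=-\log\Lambda_0$. Given $X$, the failure time has density $e^gh_0\exp(-e^g\Lambda_0)$. Dropping the censoring and substituting $w=e^g\Lambda_0(t)$, we obtain

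$$C_1\|\theta_0\|^2\le\int_0^\infty(\log w)^2e^{-w}dw<\infty.$$

Next take $\mu=0$, and let $u$ be the coordinate vector of an interaction $(j,j')$ in $a$. Since $X_jX_{j'}$ is a third derivative of $g$, (9) and Lemma 2 give

$$C_1\le\beta_{0j}^2\beta_{0j'}^2\,E\int(X_jX_{j'})^2dN\le C\beta_{0j}^2\beta_{0j'}^2.$$

Summing over these pairs shows that their number is at most $C\|\beta_0\|^4$, which is bounded. Therefore

$$d\le p+C,\qquad\|\theta_0\|_1\le C\sqrt p.$$

*Step 2: the score and Hessian at $\theta_0$.* The population version of $n^{-1}\sum_i\phi_{ik}^4$ is at most $K$, so $\|H\partial_kg\|_{L^2}\le Ks$. From $H\le1+H|g|$ and $g=(\beta_0,-\gamma_0)^T\nabla g$ we then get $\|H\|_{L^2}\le1+C\sqrt p\,s$. The variable $S\bar Z_k=n^{-1}\sum_iH_iZ_{ik}$ is a centered i.i.d. average. By Minkowski's inequality, $D_k=\int S|\bar Z_k|\,d\Lambda_0$ satisfies

$$\|D_k\|_{L^2}\le n^{-1/2}\int\|HZ_k\|_{L^2}\,d\Lambda_0\le C\sqrt{p/n}.\tag{10}$$

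Let $\mathcal G$ be the event that all derivatives of $W$ in (C5) are bounded by $K+1$ on $\Theta_n\times[0,\tau]$. Then $P(\mathcal G)\to1$. When applying (4), we insert the predictable indicator that these bounds hold at $(\theta_0,t)$, which changes nothing on $\mathcal G$. This gives $E(R_k^21_{\mathcal G})\le Cn^{-1}ED_k$. As $I_{kk}\le C$, (6) and (10) yield

$$\|R_a\|=o_p(n^{-1/2}),\qquad\|\nabla L(\theta_0)\|=O_p(\sqrt{q/n}).\tag{11}$$

For the Hessian, put $f_i=\partial_{kl}W-\partial_{kl}g_i-Z_{ik}Z_{il}$. Differentiating $W$ twice shows that $n^{-1}\sum_iH_if_i=-S\bar Z_k\bar Z_l$. Hence

$$\partial_{kl}L(\theta_0)=\frac1n\sum_i\int Z_{ik}Z_{il}\,dN_i+\frac1n\sum_i\int f_i\,dM_i-\int S\bar Z_k\bar Z_l\,d\Lambda_0.$$

By Lemma 2, the first term has mean $I_{kl}$ and variance at most $C/n$. On $\mathcal G$, the second has mean square at most $C/n$, and the third is bounded by $CD_k$. Summing squares over the $d^2$ entries gives

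$$\|\nabla^2L_a(\theta_{a0})-I_a\|=O_p(p^{3/2}/\sqrt n).\tag{12}$$

*Step 3: application of Lemma 1.* The cubic polynomial $n^{-1}\sum_iN_i(\tau)g_i(\theta)$ has $O(q)$ partial derivatives of orders two and three that are not identically zero. At $\theta_0$, each has bounded mean and variance at most $C/n$. Since $q/n\to0$, Chebyshev's inequality bounds them all by $C$ with probability tending to one. The third derivatives are constant in $\theta$, so a bound of this kind holds throughout $\|\theta-\theta_0\|_1<\rho$. Intersecting with $\mathcal G$, we find that all second and third partial derivatives of $L$ are bounded there by $C$, with probability tending to one.

Take $B$ as in (3). Uniformly on the convex hull of $B$ and $\theta_{a0}$,

$$\|x-\theta_{a0}\|=O_p(\sqrt{p/n}),\qquad\|x-\theta_{a0}\|_1=O_p(p/\sqrt n)=o_p(1).$$

On this set, each entry of $\nabla L$ and $\nabla^2L$ differs from its value at $\theta_0$ by at most $C\|x-\theta_{a0}\|_1$. By (11), (12) and $p\le\sqrt{2q}$, uniformly on the set,

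$$\|\nabla^2L_a(x)-I_a\|=O_p(p^2/\sqrt n),\qquad\max_k|\partial_kL(x,0,0)|=O_p(\sqrt{q/n}).$$

These bounds give (A), with $\kappa=C_1/2$, and (B), with probability tending to one. Integrating the first from $\theta_{a0}$ to $x^*$ gives

$$\|\nabla L_a(x^*)\|\le\|R_a\|+O_p(p^{5/2}/n)=o_p(n^{-1/2}),$$

because $p^5=o(n)$. Also $\sqrt d\,\xi_n=o_p(n^{-1/2})$, so $\eta=o_p(n^{-1/2})$. Lemma 1 gives (i), together with

$$\sqrt n\,\Omega_nI_a^{1/2}(\hat\theta_a-\theta_{a0})=n^{-1/2}\sum_i\Omega_nI_a^{-1/2}\varepsilon_{ia}+o_p(1).$$

The leading term has covariance $\Omega_n\Omega_n^T\to\Sigma$. The Burkholder–Davis–Gundy inequality bounds the fourth moment of a martingale started at zero by a universal multiple of the second moment of its quadratic variation (Kallenberg, 2002, Chapter 26). As $N$ jumps at most once, it gives $E\varepsilon_{ik}^4\le CE\int Z_k^4\,dN\le C$. For vectors $u\in\mathbb R^d$ of bounded norm, it follows that

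$$n^{-1}E(u^T\varepsilon_{ia})^4\le C\|u\|_1^4/n\le Cd^2/n\to0.$$

Lyapunov's theorem and the Cramér–Wold device now give (ii). ∎
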